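\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage,parskip}
\usepackage{hyperref}

\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\RAF}{\textup{RAF}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\opnorm}[1]{\left\|#1\right\|_{\textup{op}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{The Worst-Case Word Sensitivity of Random Attention Features:\\
A Sharp Threshold at Nearly Quadratic Context Length}
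\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The word sensitivity (WS) of a feature map is the largest relative change of its output that a bounded perturbation of one token can produce. Bombari and Mondelli proved that a random softmax attention layer has WS $\Omega(1)$ on every context of $n$ tokens in dimension $d$, provided that $n=\cO(d/\log^4 d)$. We show that the true threshold is larger by a factor of order $d$, and we determine the WS of the least sensitive context up to a factor $1+o(1)$. If $n\le \frac{1728}{3125}\,d^2/\log^4 d$, every context has WS at least $1-o(1)$ with high probability, and both the constant $1$ and the constant $\frac{1728}{3125}$ are optimal. For longer contexts, up to $\log n=\sqrt{d/\log d}$, the worst-case WS is $(\kappa+o(1))\,d/(\sqrt n\log^2 n)$, where $\kappa$ is an explicit function of $\log n/\log d$ with values between $2.97$ and $3.56$. No distributional assumption is made on the tokens. The proof rests on the fact that the output of the layer can be large only when many tokens are aligned, in which case a single key can attract all of them.
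\end{abstract}

\section{Introduction}

A negation or a name can decide the meaning of a long document, so a useful representation of text has to react to individual words. Bombari and Mondelli \cite{BM24} turned this requirement into a property of feature maps, the \emph{word sensitivity} (WS), and used it to separate attention \cite{vaswani} from fully connected layers. For a context of $n$ tokens embedded in $\R^d$, they showed that fully connected random features (RF) have WS $\cO(1/\sqrt n)$. Their main theorem states that random attention features (RAF) have WS $\Omega(1)$ on every context, as long as $n=\cO(d/\log^4 d)$.

This condition forces the context to be much shorter than the embedding dimension, whereas language models are now routinely run with $n\gg d$. It is also tied to the proof in \cite{BM24}, which makes a constant fraction of the tokens attend to the perturbed word. For isotropic tokens with $n\gg d$, no admissible perturbation can do that. We therefore ask:

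\begin{center}
\textit{How long can the context be before an attention layer loses its sensitivity to one word?}
\end{center}

We keep the model and the definition of WS from \cite{BM24}, and we answer the question with exact leading constants. The answer is expressed through an explicit quantity $\psi(n,d)$, defined in \eqref{eq:psi}, which is about $3d/(\sqrt n\log^2 n)$ for $n\ge d$. Our results are the following.

\begin{itemize}
\item Theorem \ref{thm:lower} shows that \emph{every} context has WS at least $(1-o(1))\min\{1,\psi\}$ with high probability. In particular, the WS is at least $1-o(1)$ for all $n$ up to
\begin{equation}\label{eq:nstar}
n_*(d):=\frac{1728}{3125}\,\frac{d^2}{\log^4 d}.
\end{equation}
This extends the range in \cite[Theorem 3]{BM24} by a factor of order $d$, and it replaces an unspecified constant with the optimal one. Up to a factor $2$, the bound holds at all positions of the context at once.

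\item Theorem \ref{thm:upper} exhibits a context whose WS is at most $(1+o(1))\min\{1,\psi\}$. Hence $n_*(d)$ is the exact point where the worst-case WS leaves the value $1$, and $\psi$ is the exact rate at which it decays afterwards.
\end{itemize}

The main new idea is to estimate the numerator and the denominator of the WS together. One geometric parameter, the largest number of tokens in a spherical cap of a given height, bounds the former from below and the latter from above.

\section{Related work}\label{sec:rel}

\paragraph{Random attention features.}
Random features were introduced in \cite{rahimi}, and their attention counterpart was studied in \cite{fu}. The closest work to ours is \cite{BM24}, whose Theorem 3 is, to our knowledge, the best previous bound on the WS of this model. We borrow three ideas from its proof: to find a direction $v$ aligned with many tokens by the probabilistic method, to perturb along $W^\top v$ so that these tokens attend to the modified word, and to compare two perturbations with the same effect on the attention scores. In \cite{BM24} the norm of the output is bounded by $\sqrt{nd}$, and no upper bound on the WS of attention is given.

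\paragraph{Attention in long contexts.}
For a fixed soft-attention transformer, the influence of one input symbol on another position is $\cO(1/n)$ \cite{hahn}. For causal models, \cite{qiao} determine the additional logarithmic factors caused by depth, and \cite{velickovic} show that bounded logits force the attention scores to disperse. These results fix the model and let $n$ grow, so they do not locate the transition in terms of $d$. That logits of order $\log n$ are needed to counter dispersion is well known \cite{nakanishi,chen}; see \cite{bruno} for the critical temperature with random keys. The margin $\log n$ is also the source of the logarithms in our formulas.

\paragraph{Other notions of sensitivity.}
Lipschitz constants of self-attention are studied in \cite{kim,castin}, and the Jacobian of the softmax in \cite{emadi}. In particular, \cite{castin} observe that the local Lipschitz constant can reach order $\sqrt n$ when one token receives the attention of a constant fraction of the others. A lower bound on a Lipschitz constant concerns the most sensitive input, while we have to bound the WS of the least sensitive one. The effect of training on the influence of a single token is considered in \cite{varre}.

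\section{Preliminaries}\label{sec:prel}

A context is a matrix $X=[x_1,\dots,x_n]^\top\in\R^{n\times d}$ whose rows are the token embeddings. We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_F$ for the Frobenius norm, $\opnorm{\cdot}$ for the operator norm, and $[n]=\{1,\dots,n\}$. Logarithms are natural, and asymptotic statements refer to $\min\{n,d\}\to\infty$. The first assumption below is the normalization used in \cite{BM24}.

\begin{assumption}[Token norms]\label{ass:norm}
$\norm{x_j}=\sqrt d$ for all $j\in[n]$.
\end{assumption}

\begin{assumption}[Context length]\label{ass:length}
$\log n\le\sqrt{d/\log d}$.
\end{assumption}

Assumption \ref{ass:length} allows every $n$ polynomial in $d$, and it is nearly necessary (see Remark \ref{rem:range}).

\paragraph{Random attention features (RAF).}
Let $W\in\R^{d\times d}$ have i.i.d.\ $\cN(0,1/d)$ entries. The RAF map is
\begin{equation}\label{eq:raf}
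\varphi_{\RAF}(X)=\softmax\left(\frac{XWX^\top}{\sqrt d}\right)X,
\end{equation}
with the softmax acting on each row. The context $X$ is arbitrary, but it does not depend on $W$.

\paragraph{Word sensitivity (WS).}
Let $X^i(\Delta)$ be the context in which $x_i$ is replaced by $x_i+\Delta$. The sensitivity at position $i$ and the word sensitivity of \cite{BM24} are
\begin{equation}\label{eq:ws}
\cS^i_{\RAF}(X)=\sup_{\norm{\Delta}\le\sqrt d}\frac{\norm{\varphi_{\RAF}(X^i(\Delta))-\varphi_{\RAF}(X)}_F}{\norm{\varphi_{\RAF}(X)}_F},
\qquad
\cS_{\RAF}(X)=\max_{i\in[n]}\cS^i_{\RAF}(X).
\end{equation}
If the denominator vanishes, we set both to $+\infty$.

\paragraph{The rate $\psi$.}
Throughout, we let
\begin{equation}\label{eq:a}
N=\max\{n,d\},\qquad L=\log N,\qquad a_*=\frac{5}{\sqrt{48}},\qquad a_0=\frac12+\frac{\log d}{2L},\qquad a_1=\min\{a_*,a_0\},
\end{equation}
and we define
\begin{equation}\label{eq:psi}
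f(a,\gamma)=\frac{2(1+\gamma)(1-\gamma^2)}{a^2\left(1-a^2(1-\gamma^2)\right)},\qquad
\kappa=\max_{\gamma\in[0,1]}\sqrt{f(a_1,\gamma)},\qquad
\psi=\psi(n,d)=\frac{\kappa\, d}{\sqrt N\,L^2}.
\end{equation}
By Lemma \ref{lem:kappa}, we always have $\kappa_*\le\kappa\le 32/9$, where
\[
\kappa_*=\sqrt{\frac{27648}{3125}}=\frac{96\sqrt{15}}{125}\approx 2.974 .
\]
Moreover, $\kappa=\kappa_*$ whenever $a_0\ge a_*$, that is, whenever $n\le d^{\nu_*}$ with $\nu_*=\sqrt{12}/(5-\sqrt{12})\approx2.255$.

\section{High WS up to nearly quadratic context length}\label{sec:lower}

Our main result is a lower bound that holds for every context.

\begin{theorem}\label{thm:lower}
For every $\varepsilon\in(0,1)$ there are $c,n_0>0$, depending only on $\varepsilon$, with the following property. Let $n,d\ge n_0$ satisfy Assumption \ref{ass:length}, and let $X\in\R^{n\times d}$ be any context satisfying Assumption \ref{ass:norm}. Then
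\begin{equation}\label{eq:lower}
\cS_{\RAF}(X)\ge(1-\varepsilon)\min\{1,\psi\}
\qquad\text{and}\qquad
\min_{i\in[n]}\cS^i_{\RAF}(X)\ge(1-\varepsilon)\min\{1/2,\psi\},
\end{equation}
with probability at least $1-\exp(-c\log^2 d)$ over $W$.
\end{theorem}

If $n\le n_*(d)$ and $d$ is large, then $\sqrt N L^2\le 4\sqrt{n_*(d)}\,\log^2 d=\kappa_*d$. Thus $\psi\ge1$, and the theorem gives $\cS_{\RAF}(X)\ge1-\varepsilon$. This contains \cite[Theorem 3]{BM24}, including its version for a prescribed position, with a probability guarantee of the same form. It also agrees with the experiments in \cite[Section 5]{BM24}, where the measured WS stays above $1$. The proof is in Appendix \ref{app:lower}, and we outline it here.

\paragraph{Proof sketch.}
We use perturbations $\Delta=\gamma x_i+\sqrt d\,W^\top v$, where $v$ depends only on $X$ and $\gamma^2+\norm v^2<1$. The logit from token $j$ to the modified token is then close to $x_j^\top v$. If it exceeds $L$ by a small margin, row $j$ of the output becomes close to $x_i+\Delta$, and we say that the row is \emph{captured}. Let
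\begin{equation}\label{eq:M}
M=\max_{\norm u=1}\left|\{j\in[n]:x_j^\top u\ge 2L\}\right|,\qquad p=M/n .
\end{equation}

\emph{\underline{Step 1}: A crowded cap gives a large numerator.} We can capture $M$ rows and move them by order $\sqrt d$ on average. Hence the numerator in \eqref{eq:ws} is at least $\sqrt{npd/2}$ (Lemmas \ref{lem:capture} and \ref{lem:M}).

\emph{\underline{Step 2}: If $p$ is not polynomially small, isolate the correlated tokens.} For $n>d^4$, Step 1 already suffices. Otherwise, let $A$ be the set of tokens that have a large mean squared correlation with the context. The squared norm of the output is at most about $2d|A|$ (Lemma \ref{lem:normA}). A short random $v$ captures half of $A$, which leaves almost the whole budget for doubling $x_i$. If the origin is close to the convex hull of the tokens, some position $i$ then gives squared displacement about $4d$ per captured row. If it is not, all rows can be captured at once. In both cases the WS is at least $1-o(1)$ (Lemma \ref{lem:clustered}).

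\emph{\underline{Step 3}: If $p$ is polynomially small, the output is close to the mean token.} Lemma \ref{lem:mean} shows that the denominator in \eqref{eq:ws} is $\sqrt n\,(\norm{\bar x}+o(L+\sqrt{pd}))$, where $\bar x=\frac1n\sum_jx_j$. As $\norm{\bar x}\le 2L+p\sqrt d$, Step 1 concludes the proof unless $pd=\cO(L^2)$. In this remaining case, $\norm{\bar x}=aL$ with $a=\cO(1)$.

\emph{\underline{Step 4}: Capture a random subset of the tokens.} We point $v$ towards the sum of $\bar x$ and a centered average of $m$ random tokens. Most of the selected tokens then have logit about $\norm v\sqrt{a^2L^2+d/m}$ or more. With $\norm v^2\approx1-\gamma^2$, this captures
\[
m\approx\frac{d}{L^2}\cdot\frac{1-\gamma^2}{1-a^2(1-\gamma^2)}
\]
rows, each with squared displacement about $2(1+\gamma)d$. Dividing by $na^2L^2$ produces the function $f$ in \eqref{eq:psi}. If $a>a_0$, it is better to point $v$ along $\bar x$ and move a constant fraction of the rows slightly. Thus only $a\le a_0$ matters, and the least favorable value in this range is $a_1$ (Lemma \ref{lem:diffuse}). \qed

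\begin{remark}
Under the hypotheses of \cite[Theorem 1]{BM24}, the WS of the RF map is $\cO(1/\sqrt n)$. By Theorem \ref{thm:lower}, attention is more sensitive by a factor $\Omega(\min\{\sqrt n,\,d/\log^2n\})$ on every context. This factor diverges in the whole range of Assumption \ref{ass:length}, so the separation between the two architectures persists far beyond $n_*(d)$.
\end{remark}

\section{Low WS beyond the threshold}\label{sec:upper}

The bound on $\cS_{\RAF}(X)$ in Theorem \ref{thm:lower} is attained for every $n$ and $d$.

\begin{theorem}\label{thm:upper}
For every $\varepsilon\in(0,1)$ there are $c,n_0>0$, depending only on $\varepsilon$, with the following property. Let $n,d\ge n_0$ satisfy Assumption \ref{ass:length}. Then there is a deterministic context $X\in\R^{n\times d}$ satisfying Assumption \ref{ass:norm} such that
\begin{equation}
\cS_{\RAF}(X)\le(1+\varepsilon)\min\{1,\psi\},
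\end{equation}
with probability at least $1-\exp(-c\log^2d)$ over $W$.
\end{theorem}

Writing $\operatorname{Med}_W$ for a median over $W$, the two theorems give
\begin{equation}\label{eq:exact}
\inf_X\ \operatorname{Med}_W\,\cS_{\RAF}(X)=(1+o(1))\min\{1,\psi(n,d)\}.
\end{equation}
If $n/n_*(d)\to\alpha\in(0,\infty)$, this quantity converges to $\min\{1,\alpha^{-1/2}\}$. Within the range of Assumption \ref{ass:length}, the conclusion of \cite[Theorem 3]{BM24} therefore holds for all contexts if and only if $n=\cO(d^2/\log^4d)$. Theorem \ref{thm:upper} is proved in Appendix \ref{app:upper}.

\paragraph{Proof sketch.}
A context that repeats one token has WS at most $1$, which settles the case $\psi\ge1$. For $\psi<1$, we take $x_j=aLe_1+z_j$, where the $z_j$ are rescaled random sign vectors orthogonal to the first basis vector $e_1$, and $a$ is slightly below $a_1$. The common component survives every average, so the output has norm at least $aL\sqrt n$. It is however too weak to capture a row by itself, and a perturbation can align with only $\cO(d/L^2)$ of the vectors $z_j$. There are $e^{o(d)}$ sets of this size, so $W^\top$ nearly preserves the norms of all their averages at once. This allows us to reverse the computation of Step 4, uniformly over $i$ and $\Delta$. The remaining rows have negligible total effect because $a<a_0$. \qed

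\begin{remark}[A second transition]
A perturbation aimed at the common component gives every row attention weight $n^{a-1+o(1)}$ on the modified token. In squared norm, this is worth $n^{2a-1+o(1)}$ captured rows, which exceeds $d/L^2$ once $a>a_0$. For $n>d^{\nu_*}$, this rules out the unconstrained optimum $a_*$, and it is the reason why $\kappa$ depends on $\log n/\log d$.
\end{remark}

\begin{remark}[The range of $n$]\label{rem:range}
Formula \eqref{eq:exact} fails when $\log n\ge13\sqrt d$. To see this, let all tokens be equal and suppose that $\opnorm W\le3$, which holds with probability $1-e^{-\Omega(d)}$. In each row, the logit of the modified token exceeds the other logits by at most $6\sqrt d$. Hence $\cS_{\RAF}(X)\le e^{6\sqrt d}/(n-1)\le2n^{-7/13}=o(\psi)$. The bound on $\log n$ in Assumption \ref{ass:length} is thus optimal up to a factor $\cO(\sqrt{\log d})$.
\end{remark}

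\section{Conclusions}

We have determined the worst-case word sensitivity of random attention features to first order. It equals $1$ until the context length reaches $n_*(d)$, which is nearly the square of the embedding dimension, and it then decays like $d/(\sqrt n\log^2n)$. High sensitivity does not require the modified word to attract a constant fraction of the context: when few tokens can be attracted, the output is small, and those few are enough.

Our statements are asymptotic, and we have not optimized the rate of convergence. As in \cite{BM24}, they concern one unmasked layer with random weights and perturbations in embedding space. Finding the corresponding threshold for deep or causally masked models remains open.

\newpage
\appendix

\section{Additional notation and tools}\label{app:notation}

\paragraph{Conventions.}
Assumptions \ref{ass:norm} and \ref{ass:length} are in force in all appendices. We fix $\eta\in(0,10^{-3}]$ and take $n,d$ large enough in terms of $\eta$. In particular,
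\begin{equation}\label{eq:L}
\log d\le L\le\sqrt{d/\log d}.
\end{equation}
The constants in $\cO(\cdot)$ are absolute. The terms $o(\cdot)$ may depend on $\eta$, but they are uniform in $X$, $i$ and $\Delta$. An event holds \emph{with high probability} (w.h.p.) if its probability over $W$ is at least $1-\exp(-c\log^2d)$, with $c>0$ depending only on $\eta$. We only intersect a bounded number of such events.

We drop the subscript RAF. Let $S_{jk}=x_j^\top Wx_k/\sqrt d$ be the logits, $s_{jk}=e^{S_{jk}}/\sum_le^{S_{jl}}$ the attention scores, and $\varphi_j=\sum_ks_{jk}x_k$ the rows of $\varphi=\varphi(X)$. Note that $\norm{\varphi_j}\le\sqrt d$. We set
\[
D_i=\sup_{\norm\Delta\le\sqrt d}\norm{\varphi(X^i(\Delta))-\varphi}_F,\qquad\text{so that}\qquad \cS^i(X)=D_i/\norm\varphi_F.
\]
In addition to $M$ and $p$ from \eqref{eq:M}, we associate with $X$ the deterministic quantities
\[
\bar x=\frac1n\sum_jx_j,\qquad\Sigma=\frac{X^\top X}n,\qquad\lambda=\opnorm\Sigma,\qquad\sigma_j^2=\frac{x_j^\top\Sigma x_j}d,\qquad\tau=\frac1n\sum_j\sigma_j^2=\frac{\tr\Sigma^2}d .
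\]
We have $\tr\Sigma=d$ and $\sigma_j^2=\frac1{nd}\sum_k(x_j^\top x_k)^2$. It follows that $d/n\le\sigma_j^2\le\lambda$ and $\lambda^2/d\le\tau\le\lambda$.

\paragraph{Standard inequalities.}
We use the following facts, in which $c_0>0$ is an absolute constant.
\begin{enumerate}
\item[(F1)] For fixed unit vectors $u,u'$ and $t\in[0,1]$, $\PP(|u^\top WW^\top u'-u^\top u'|>t)\le2e^{-c_0dt^2}$. This is Bernstein's inequality \cite[Theorem 2.8.1]{vershynin} for an average of $d$ i.i.d.\ products of two standard Gaussians.
\item[(F2)] $\PP(\opnorm W>3)\le2e^{-c_0d}$ \cite[Corollary 7.3.3]{vershynin}.
\item[(F3)] If $F$ is a $K$-Lipschitz function of a standard Gaussian vector, then $\Var F\le K^2$ and $\PP(F>\E F+Kt)\le e^{-t^2/2}$ for $t>0$ \cite[Theorems 3.20 and 5.6]{BLM}.
\item[(F4)] If $\xi_1,\dots,\xi_m$ are independent and uniform on $\{\pm1\}^k$, then $\PP(\norm{\xi_1+\dots+\xi_m}>\sqrt m(\sqrt k+t))\le2e^{-c_0t^2}$ for $t>0$. This is \cite[Theorem 3.1.1]{vershynin} applied to the normalized sum.
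\end{enumerate}

\paragraph{Bounded logits.}
Let $\cE=\{W:\max_{j,k}|S_{jk}|\le\eta L\}$, which is a closed convex set. Each $S_{jk}$ is a standard Gaussian, so $\PP(\cE^c)\le2n^2e^{-\eta^2L^2/2}$ and $\cE$ holds w.h.p. On $\cE$,
\begin{equation}\label{eq:smax}
s_{jk}\le N^{2\eta}/n\qquad\text{for all }j,k.
\end{equation}

\paragraph{Rows of the perturbed output.}
Given $i$ and $\norm\Delta\le\sqrt d$, let $y=x_i+\Delta$ and let $\varphi_j'$ be the rows of $\varphi(X^i(\Delta))$. For $j\ne i$, the logit and the attention score from token $j$ to the modified token are
\[
\ell_j=\frac{x_j^\top Wy}{\sqrt d},\qquad\pi_j=\frac{e^{\ell_j}}{e^{\ell_j}+Z_j},\qquad\text{where }Z_j=\sum_{k\ne i}e^{S_{jk}}.
\]
On $\cE$, we have $(n-1)N^{-\eta}\le Z_j\le N^{1+\eta}$. With $\varphi_j^-=Z_j^{-1}\sum_{k\ne i}e^{S_{jk}}x_k$, we can write $\varphi_j'=\pi_jy+(1-\pi_j)\varphi_j^-$ and $\varphi_j=s_{ji}x_i+(1-s_{ji})\varphi_j^-$. Since $\norm y\le2\sqrt d$ and $\|\varphi_j^-\|\le\sqrt d$, we get, for $j\ne i$,
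\begin{equation}\label{eq:rows}
\norm{\varphi_j'-y}\le3\sqrt d\,(1-\pi_j),\qquad\norm{\varphi_j'-\varphi_j-\pi_j(y-\varphi_j)}\le2\sqrt d\,s_{ji}.
\end{equation}

\begin{lemma}\label{lem:conc}
Let $F\ge0$ be a bounded measurable function of $G=\sqrt d\,W$. Suppose that $F$ is $K$-Lipschitz in $G$, for the Frobenius norm, on the set where $\cE$ holds. Then, for $t\ge1$,
\[
\PP\left(F>(1+\eta)\E F+3Kt\right)\le\PP(\cE^c)+e^{-t^2/2}.
\]
\end{lemma}
\begin{proof}
Let $\tilde F(G)=\inf_{G'}\{F(G')+K\norm{G-G'}_F\}$, where $G'$ ranges over the set where $\cE$ holds. Then $\tilde F$ is $K$-Lipschitz and equals $F$ on $\cE$. By (F3) and $F\ge0$,
\[
\PP(\cE)\,\E\tilde F\le\E[\tilde F\mathbf 1_\cE]+\E|\tilde F-\E\tilde F|\le\E F+K.
\]
Hence $\E\tilde F\le(1+\eta)\E F+2K$. The tail bound in (F3), applied to $\tilde F$, gives the claim.
\end{proof}

\begin{lemma}\label{lem:kappa}
We have $\kappa_*\le\kappa\le32/9$, and $\kappa=\kappa_*$ if $a_1=a_*$. Moreover, there is $\gamma_1\in[1/5,4/5]$ such that, with $R=1/(1-\gamma_1^2)$,
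\begin{equation}\label{eq:saddle}
a^2(R-a^2)\le\frac{2(1+\gamma_1)}{\kappa^2}\qquad\text{for all }a\in[0,a_0].
\end{equation}
\end{lemma}
\begin{proof}
Direct expansion gives
\[
f(a_*,\gamma)=\frac{4608}{25}\cdot\frac{(1+\gamma)(1-\gamma^2)}{23+25\gamma^2},\qquad
6(23+25\gamma^2)-125(1+\gamma)(1-\gamma^2)=(5\gamma-1)^2(5\gamma+13).
\]
Thus $f(a_*,\cdot)$ attains its maximum on $[0,1]$ at $\gamma=1/5$, where it equals $\frac{4608}{25}\cdot\frac6{125}=\kappa_*^2$.

For $\gamma<1$, put $R_\gamma=1/(1-\gamma^2)$, so that $f(a,\gamma)=2(1+\gamma)/(a^2(R_\gamma-a^2))$. The function $a\mapsto a^2(R_\gamma-a^2)$ increases up to $a^2=R_\gamma/2$ and decreases afterwards, and $R_{1/5}/2=a_*^2$. This gives $\kappa^2\ge f(a_1,1/5)\ge\kappa_*^2$. It also gives \eqref{eq:saddle} with $\gamma_1=1/5$ when $a_1=a_*$.

Since $a_1^2\in[1/4,25/48]$, we have $a_1^2(1-a_1^2)\ge3/16$, and so
\begin{equation}\label{eq:fbound}
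f(a_1,\gamma)\le\tfrac{32}3(1+\gamma)(1-\gamma^2)\le\tfrac{32}3\cdot\tfrac{32}{27}=(32/9)^2 .
\end{equation}
It remains to prove \eqref{eq:saddle} when $a_1=a_0<a_*$. The ratio $f(a_1,\gamma)/f(a_*,\gamma)$ is a positive multiple of $(R_\gamma-a_*^2)/(R_\gamma-a_1^2)$, which increases with $\gamma$. Hence $f(a_1,\gamma)\le f(a_1,1/5)$ for $\gamma\le1/5$. For $\gamma>4/5$, the first inequality in \eqref{eq:fbound} gives $f(a_1,\gamma)<8<\kappa^2$. Thus $f(a_1,\cdot)$ has a maximizer $\gamma_1\in[1/5,4/5]$. As $R/2\ge a_*^2>a_0^2$, the left side of \eqref{eq:saddle} is largest at $a=a_0=a_1$, where equality holds.
\end{proof}

\section{Proofs for the lower bound}\label{app:lower}

We call a context \emph{diffuse} if $p\le N^{-1/50}$, and \emph{clustered} otherwise. The section is organized as follows.
\begin{enumerate}
\item Lemmas \ref{lem:capture} and \ref{lem:M} give lower bounds on the numerator $D_i$ for an arbitrary context.
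\item Lemma \ref{lem:normA} bounds the denominator by the number of correlated tokens, and Lemma \ref{lem:clustered} deduces the result for clustered contexts.
\item Lemmas \ref{lem:geometry} and \ref{lem:mean} show that the output of a diffuse context is close to its mean token, and Lemma \ref{lem:diffuse} deduces the result for such contexts.
\end{enumerate}
For $v\in\R^d$, we write $J(v)=\{j\in[n]:x_j^\top v\ge(1+5\eta)L\}$.

\begin{lemma}\label{lem:capture}
Let $v$ be deterministic, with $\norm v^2\le1-\eta$. W.h.p., the following holds for all $i\in[n]$ and all $\gamma\in\R$ with $\gamma^2+\norm v^2\le1-\eta$. If $\Delta=\gamma x_i+\sqrt d\,W^\top v$ and $y=x_i+\Delta$, then
\begin{enumerate}
\item[(a)] $\norm\Delta\le\sqrt d$ and $\norm y^2\ge\big((1+\gamma)^2+\norm v^2-2\eta\big)d$;
\item[(b)] $\pi_j/(1-\pi_j)\ge\exp\big(x_j^\top v-(1+4\eta)L\big)$ for all $j\ne i$;
\item[(c)] $D_i^2\ge\sum_{j\in J(v)}\norm{y-\varphi_j}^2-6\eta d\,|J(v)|-9d$;
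\item[(d)] $D_i^2\ge(1-\norm v^2-7\eta)\,d\,|J(v)|-9d$.
\end{enumerate}
\end{lemma}
\begin{proof}
W.h.p., $\cE$ holds and, for all $j\in[n]$,
\[
|x_j^\top WW^\top v-x_j^\top v|\le\eta L,\qquad\big|\|W^\top v\|^2-\norm v^2\big|\le\frac\eta3,\qquad|x_j^\top W^\top v|\le\frac{\eta\sqrt d}3 .
\]
The first two bounds follow from (F1) with $t=\eta L/\sqrt d$ and $t=\eta/3$, and the third from $x_j^\top W^\top v\sim\cN(0,\norm v^2)$. Each fails with probability at most $2e^{-cL^2}$, so the union bound over $n\le e^L$ indices is harmless.

Expanding $\norm\Delta^2$ and $\norm y^2$ gives (a). Next,
\[
\ell_j=(1+\gamma)S_{ji}+x_j^\top WW^\top v\ge x_j^\top v-3\eta L,
\]
and $Z_j\le e^{(1+\eta)L}$, which gives (b).

For $j\in J(v)\setminus\{i\}$, (b) gives $1-\pi_j\le N^{-\eta}$, so $\|\varphi_j'-y\|\le\eta\sqrt d$ by \eqref{eq:rows}. Since $\norm{y-\varphi_j}\le3\sqrt d$, we get $\|\varphi_j'-\varphi_j\|^2\ge\norm{y-\varphi_j}^2-6\eta d$. We sum over $j$ and note that the term $j=i$ in (c), if present, is at most $9d$. This proves (c).

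Finally, take $\gamma=\pm(1-\eta-\norm v^2)^{1/2}$. The two resulting vectors $y_\pm$ differ by $2|\gamma|x_i$, so the average of $\norm{y_+-\varphi_j}^2$ and $\norm{y_--\varphi_j}^2$ is at least $\gamma^2d$. Averaging (c) over the two signs gives (d).
\end{proof}

\begin{lemma}\label{lem:M}
We have $M\ge1/\eta$. Moreover, w.h.p., $D_i^2\ge dM/2$ for all $i\in[n]$.
\end{lemma}
\begin{proof}
The first claim follows from the sign argument of Bang \cite{bang}. Let $k=2\lceil1/\eta\rceil\le n$, and choose signs $\epsilon_1,\dots,\epsilon_k$ that maximize the norm of $w=\sum_{j\le k}\epsilon_jx_j$. Flipping $\epsilon_j$ does not increase this norm, so $\epsilon_jx_j^\top w\ge d$. As $\norm w\le k\sqrt d$, we get $|x_j^\top w|/\norm w\ge\sqrt d/k\ge2L$ for all $j\le k$, by \eqref{eq:L}. One of the two directions $\pm w/\norm w$ then shows that $M\ge k/2$.

Now let $u$ attain the maximum in \eqref{eq:M}, and put $v=0.6u$. Then $|J(v)|\ge M$, and Lemma \ref{lem:capture}(d) gives $D_i^2\ge(0.64-7\eta-9\eta)dM\ge dM/2$.
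\end{proof}

\begin{lemma}\label{lem:normA}
Suppose that $n\le d^4$, and let $A=\{j:\sigma_j^2>\sqrt d\}$. Then, w.h.p.,
\[
\norm\varphi_F^2\le(2+\eta)\,d\,|A|+nd^{9/10}.
\]
\end{lemma}
\begin{proof}
Let $B=[n]\setminus A$. The claim is trivial if $B$ is empty, so assume that it is not. Let $X_B$ be the submatrix of $X$ with rows in $B$, and let $\rho_{jk}=x_j^\top x_k/d$. The definition of $B$ gives
\begin{equation}\label{eq:B}
\frac1{n^2}\sum_{j,k\in B}\rho_{jk}^2\le d^{-1/2},\qquad\text{and hence}\qquad\opnorm{X_B}^2\le\|X_BX_B^\top\|_F\le nd^{3/4}.
\end{equation}
Write $s_j(A)=\sum_{k\in A}s_{jk}$ and $T=\sum_{j\in B}s_j(A)$. On $\cE$, \eqref{eq:smax} gives $\sum_ks_{jk}^2\le N^{2\eta}/n$, so
\[
\norm{\varphi_j}\le\sqrt d\,s_j(A)+\opnorm{X_B}\frac{N^\eta}{\sqrt n}\le\sqrt d\left(s_j(A)+N^\eta d^{-1/8}\right).
\]
We use $\norm{\varphi_j}^2\le d$ for $j\in A$ and $\norm{\varphi_j}^2\le\sqrt d\norm{\varphi_j}$ for $j\in B$. On $\cE$, this yields
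\begin{equation}\label{eq:normT}
\norm\varphi_F^2\le d|A|+dT+N^\eta nd^{7/8}.
\end{equation}

\emph{Expectation of $T$.} For any $j$, the row $(S_{jk})_k$ is a centered Gaussian vector with covariance $(\rho_{kl})$, so its law does not depend on $j$. Put $Y_A=\frac1n\sum_{k\in A}e^{S_{jk}-1/2}$, and define $Y_B$ in the same way. Then $s_j(A)=Y_A/(Y_A+Y_B)$, $\E Y_A=|A|/n$ and $\E Y_B=|B|/n$. By the Cauchy--Schwarz inequality and \eqref{eq:B},
\[
\Var Y_B=\frac1{n^2}\sum_{k,l\in B}(e^{\rho_{kl}}-1)\le\frac2{n^2}\sum_{k,l\in B}|\rho_{kl}|\le2d^{-1/4}.
\]
Furthermore, $\frac{|B|}ns_j(A)\le Y_Bs_j(A)+|Y_B-\E Y_B|\le Y_A+|Y_B-\E Y_B|$. Taking expectations gives $\E T\le|A|+\sqrt2\,nd^{-1/8}$.

\emph{Concentration of $T$.} The variable $T$ is a function of the logits $(S_{jk})_{j\in B,k\in[n]}=X_BGX^\top/d$, and
\[
\left|\frac{\partial T}{\partial S_{jk}}\right|=s_{jk}\left|\mathbf 1_{k\in A}-s_j(A)\right|\le s_{jk}.
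\]
On $\cE$, this gradient has Frobenius norm at most $N^\eta$. By \eqref{eq:B} and $\opnorm X\le\sqrt{nd}$, the linear map $G\mapsto X_BGX^\top/d$ has norm at most $nd^{-1/8}$. As $\cE$ is convex, $T$ is $N^\eta nd^{-1/8}$-Lipschitz in $G$ on $\cE$. Lemma \ref{lem:conc} with $t=\log d$ gives, w.h.p.,
\[
T\le(1+\eta)|A|+\cO\big(N^\eta nd^{-1/8}\log d\big).
\]
We insert this in \eqref{eq:normT} and conclude, since $N^\eta\le d^{0.004}$ and $7/8+0.004<9/10$.
\end{proof}

\begin{lemma}\label{lem:clustered}
If $X$ is clustered, then w.h.p.
\[
\cS(X)\ge(1-\cO(\eta))\min\{1,\psi\},\qquad\min_i\cS^i(X)\ge(1-\cO(\eta))\min\{1/2,\psi\}.
\]
\end{lemma}
\begin{proof}
If $n>d^4$, then $\psi\le\kappa n^{-1/4}$. Lemma \ref{lem:M} and $\norm\varphi_F^2\le nd$ give $\cS^i(X)^2\ge p/2\ge n^{-1/50}/2\ge\psi^2$ for all $i$, which suffices.

Assume now that $n\le d^4$. Then $p>d^{-2/25}$, so $nd^{9/10}\le d^{-1/50}dM\le\eta dM$. By Lemmas \ref{lem:M} and \ref{lem:normA}, w.h.p.\ we have, for all $i$,
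\begin{equation}\label{eq:absorb}
d\le2\eta D_i^2,\qquad\norm\varphi_F^2\le(2+\eta)\,d\,|A|+2\eta D_i^2.
\end{equation}
Let $g\sim\cN(0,\Sigma/d)$ be an auxiliary vector, and put $\tilde v=d^{-1/8}g$. Since $\E\norm g^2=1$, we have $\PP(\norm{\tilde v}^2>\eta)=o(1)$. For $j\in A$, the centered Gaussian $x_j^\top\tilde v$ has standard deviation $d^{-1/8}\sigma_j\ge d^{1/8}$, while $L\le4\log d$. Therefore $\PP(j\in J(\tilde v),\ \norm{\tilde v}^2\le\eta)\ge1/2-o(1)$. Summing over $j\in A$, we find a deterministic $v$ with
\[
\norm v^2\le\eta,\qquad|J(v)|\ge(1/2-\eta)|A|.
\]
Lemma \ref{lem:capture}(d) and the first bound in \eqref{eq:absorb} give $d|A|\le(2+\cO(\eta))D_i^2$. The second bound then gives $\norm\varphi_F^2\le(4+\cO(\eta))D_i^2$, so $\cS^i(X)\ge1/2-\cO(\eta)$ for all $i$.

For the maximum over $i$, let $D=\max_iD_i$. Let $z=\sum_i\alpha_ix_i$ be the point of least norm in the convex hull of the tokens, where $\alpha$ is a probability vector.

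\emph{Case 1: $\norm z>\eta\sqrt d$.} Minimality of $z$ gives $x_j^\top z\ge\norm z^2$ for all $j$. Thus $v'=\eta z/\norm z$ satisfies $x_j^\top v'\ge\eta^2\sqrt d\ge2L$, and $J(v')=[n]$. Lemma \ref{lem:capture}(d) gives, w.h.p., $D^2\ge(1-\cO(\eta))nd\ge(1-\cO(\eta))\norm\varphi_F^2$.

\emph{Case 2: $\norm z\le\eta\sqrt d$.} Take $\gamma=\sqrt{1-2\eta}$ and $y_i=(1+\gamma)x_i+\sqrt d\,W^\top v$. A mean squared distance from a fixed point is at least the variance, so for every $j$,
\[
\sum_i\alpha_i\norm{y_i-\varphi_j}^2\ge(1+\gamma)^2\sum_i\alpha_i\norm{x_i-z}^2=(1+\gamma)^2(d-\norm z^2)\ge(4-\cO(\eta))d.
\]
Averaging Lemma \ref{lem:capture}(c) over $i$ with weights $\alpha_i$, we get $D^2\ge(2-\cO(\eta))d|A|-9d$. With \eqref{eq:absorb}, this gives $\norm\varphi_F^2\le(1+\cO(\eta))D^2$.

In both cases, $\cS(X)\ge1-\cO(\eta)$.
\end{proof}

We turn to diffuse contexts, for which the natural scale is $\Lambda=\sqrt{L^2+pd}$.

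\begin{lemma}\label{lem:geometry}
Let $X$ be diffuse. Then
\begin{enumerate}
\item[(a)] $\norm{\bar x}\le2L+p\sqrt d$ and $\lambda\le4\Lambda^2=o(d)$;
\item[(b)] on $\cE$, $\norm{\varphi_j}\le\eta\sqrt d$ and $\opnorm{\sum_ks_{jk}x_kx_k^\top}\le5d/\log d$ for all $j$;
\item[(c)] $\tau=o(\Lambda^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For any unit vector $u$, at most $M$ tokens have $x_k^\top u\ge2L$, and at most $2M$ have $|x_k^\top u|\ge2L$. Hence, for any probability vector $\alpha$ with entries at most $K/n$,
\[
\Big\|\sum_k\alpha_kx_k\Big\|\le2L+Kp\sqrt d,\qquad\Big\|\sum_k\alpha_kx_kx_k^\top\Big\|_{\textup{op}}\le4L^2+2Kpd .
\]
Taking $K=1$ gives (a). Taking $K=N^{2\eta}$ gives (b), by \eqref{eq:L}, \eqref{eq:smax} and $N^{2\eta}p\le d^{-1/100}$.

For (c), fix $\delta>0$ and let $g\sim\cN(0,\Sigma/d)$. Then $\E\norm g^2=1$ and $\Var\norm g^2=2\tau/d\le2\lambda/d=o(1)$, so $\PP(\norm g>2)=o(1)$. Also, $x_j^\top g\sim\cN(0,\sigma_j^2)$. For large $n,d$ and every $j$ with $\sigma_j\ge\delta L$, it follows that
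\[
\PP\big(x_j^\top g\ge4L,\ \norm g\le2\big)\ge c_\delta:=\tfrac12\PP\big(\cN(0,1)\ge4/\delta\big).
\]
By \eqref{eq:M} with $u=g/\norm g$, at most $M$ of these events occur at the same time. Thus at most $M/c_\delta$ indices have $\sigma_j\ge\delta L$. As $\sigma_j^2\le\lambda$ for all $j$,
\[
\tau\le\delta^2L^2+p\lambda/c_\delta\le(\delta^2+4p/c_\delta)\Lambda^2 .
\]
Since $p\le N^{-1/50}\to0$ and $\delta$ is arbitrary, (c) follows.
\end{proof}

\begin{lemma}\label{lem:mean}
If $X$ is diffuse, then w.h.p.\ $\frac1n\sum_j\norm{\varphi_j-\bar x}^2\le\eta^2\Lambda^2$. In particular, w.h.p.,
\begin{equation}\label{eq:den}
\norm\varphi_F\le\sqrt n\,(\norm{\bar x}+\eta\Lambda).
\end{equation}
\end{lemma}
\begin{proof}
Let $F=(\frac1n\sum_j\norm{\varphi_j-\bar x}^2)^{1/2}$, $z_k=x_k-\bar x$, and $q_j=G^\top x_j/d\sim\cN(0,I/d)$. Then $S_{jk}=q_j^\top x_k$, and
\[
\varphi_j-\bar x=\frac{\frac1n\sum_ke^{q_j^\top z_k}z_k}{\frac1n\sum_ke^{q_j^\top z_k}} .
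\]

\emph{Expectation of $F$.} Since $\sum_kz_k=0$, the denominator is at least $1$ by Jensen's inequality. Put $\omega_k=e^{\norm{z_k}^2/(2d)}\le e^2$. Using $|z_k^\top z_l|\le4d$ and $te^t\le t+e^4t^2$ for $|t|\le4$, we obtain
\begin{equation}\label{eq:second}
\E\norm{\varphi_j-\bar x}^2\le\frac1{n^2}\sum_{k,l}\omega_k\omega_l\,z_k^\top z_l\,e^{z_k^\top z_l/d}
\le\Big\|\frac1n\sum_k\omega_kz_k\Big\|^2+\frac{e^8}{n^2d}\sum_{k,l}(z_k^\top z_l)^2 .
\end{equation}
The matrix with rows $z_k^\top$ is $\Pi X$, where $\Pi$ is an orthogonal projector. Hence $\sum_{k,l}(z_k^\top z_l)^2\le\|XX^\top\|_F^2=n^2d\tau$ and $\opnorm{\Pi X}^2\le n\lambda$. Next, $\omega_k=\omega_0e^{-x_k^\top\bar x/d}$ with $\omega_0=e^{(d+\norm{\bar x}^2)/(2d)}\le e$, so $|\omega_k-\omega_0|\le e^2|x_k^\top\bar x|/d$. Using $\sum_kz_k=0$ again,
\[
\Big\|\frac1n\sum_k\omega_kz_k\Big\|^2=\Big\|\frac1n\sum_k(\omega_k-\omega_0)z_k\Big\|^2\le\frac\lambda n\sum_k(\omega_k-\omega_0)^2\le\frac{e^4\lambda\,\bar x^\top\Sigma\bar x}{d^2}\le\frac{e^4\lambda^2}d\le e^4\tau .
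\]
Thus \eqref{eq:second} gives $\E F^2=\cO(\tau)$, and $\E F=o(\Lambda)$ by Lemma \ref{lem:geometry}(c).

\emph{Concentration of $F$.} The Jacobian of $\varphi_j$ with respect to $q_j$ is the covariance matrix $\sum_ks_{jk}x_kx_k^\top-\varphi_j\varphi_j^\top$. On $\cE$, its norm is at most $5d/\log d$ by Lemma \ref{lem:geometry}(b). The linear map $G\mapsto XG/d$, whose rows are the $q_j^\top$, has norm $\sqrt{n\lambda}/d$. As $\cE$ is convex, $F$ is Lipschitz in $G$ on $\cE$ with constant $5\sqrt\lambda/\log d\le10\Lambda/\log d$. Lemma \ref{lem:conc} with $t=(\eta\log d)/60$ gives $F\le o(\Lambda)+\eta\Lambda/2\le\eta\Lambda$ w.h.p. The triangle inequality then gives \eqref{eq:den}.
\end{proof}

\begin{lemma}\label{lem:diffuse}
If $X$ is diffuse, then w.h.p.\ $\min_i\cS^i(X)\ge(1-\cO(\eta))\min\{1,\psi\}$.
\end{lemma}
\begin{proof}
We work on $\cE$ and on the events of Lemmas \ref{lem:M} and \ref{lem:mean}. If $pd\ge100L^2$, then \eqref{eq:den} and Lemma \ref{lem:geometry}(a) give
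\[
\norm\varphi_F\le(0.2+\sqrt p+2\eta)\sqrt{npd}\le\sqrt{npd/2}\le D_i
\]
for all $i$, and we are done. From now on, assume that $pd<100L^2$. Then $\Lambda\le11L$, $\tau=o(L^2)$ and $p\sqrt d\le10\sqrt p\,L=o(L)$. Write $\bar x=aL\mu$ with $\norm\mu=1$ and $a\ge0$. Lemma \ref{lem:geometry}(a) gives $a\le2+o(1)$, so
\begin{equation}\label{eq:dena}
\norm\varphi_F\le(a+11\eta)L\sqrt n\le3L\sqrt n .
\end{equation}
Let $P=\{j:x_j^\top\mu\ge(a-\eta)L\}$. The numbers $x_j^\top\mu-(a-\eta)L$ have mean $\eta L$, and they are negative outside $P$. All of them are at most $2\sqrt d$, and at most $M$ of them exceed $3L$. Hence $\eta L\le3L|P|/n+2p\sqrt d$, which gives
\begin{equation}\label{eq:pool}
|P|\ge\eta n/4 .
\end{equation}

\emph{Case 1: $a\ge a_0+7\eta$.} We apply Lemma \ref{lem:capture} with $v=(1-\eta)\mu$ and $\gamma=0$. Since $a_0\le1$, every $j\in P$ has $x_j^\top v\ge(1-\eta)(a_0+6\eta)L\ge(a_0+4\eta)L$. For $j\in P\setminus\{i\}$, part (b) gives
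\[
\frac{\pi_j}{1-\pi_j}\ge e^{(a_0-1)L}=\sqrt{d/N},\qquad\text{and so}\qquad\pi_j\ge\tfrac12\sqrt{d/N}.
\]
Part (a) and Lemma \ref{lem:geometry}(b) give $\norm{y-\varphi_j}\ge\sqrt d$. We also have $s_{ji}\le N^{2\eta}/n=o(\sqrt{d/N})$. This is immediate if $n\ge d$, and if $n<d$ it follows from $1/n\le p\le N^{-1/50}$. By \eqref{eq:rows}, $\|\varphi_j'-\varphi_j\|\ge d/(4\sqrt N)$ for all $j\in P\setminus\{i\}$. With \eqref{eq:dena} and \eqref{eq:pool}, we conclude that
\[
\cS^i(X)^2\ge\frac{\eta n}5\cdot\frac{d^2}{16N}\cdot\frac1{9nL^2}=\frac{\eta L^2}{720\,\kappa^2}\,\psi^2\ge\psi^2 .
\]

\emph{Case 2: $a<a_0+7\eta$.} Take $\gamma_1$ and $R\in[25/24,25/9]$ from Lemma \ref{lem:kappa}, and set
\[
R'=(1+13\eta)^2R,\qquad b=\sqrt{R'-a^2},\qquad m=\frac d{b^2L^2},\qquad\theta=\frac m{|P|}.
\]
As $a\le1.007$, we have $b\in[1/8,2]$. By \eqref{eq:L}, $m\to\infty$. By \eqref{eq:pool} and $d/n\le\tau=o(L^2)$, we have $\theta=o(1)$.

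Let $(\xi_k)_{k\in P}$ be auxiliary i.i.d.\ Bernoulli$(\theta)$ variables. For $j\in P$, define
\[
u=\bar x+\frac1m\sum_{k\in P}(\xi_k-\theta)x_k,\qquad\zeta_j=\frac1m\sum_{k\in P\setminus\{j\}}(\xi_k-\theta)\,x_j^\top x_k .
\]
We need three properties of this random selection.
\begin{itemize}
\item We have $\E\norm u^2\le a^2L^2+d/m=R'L^2$. By Markov's inequality, $\norm u\le(1+\eta)\sqrt{R'}L$ with probability at least $1-(1+\eta)^{-2}\ge\eta$.
\item By Chebyshev's inequality, $\sum_k\xi_k\ge(1-\eta)m$ with probability $1-o(1)$.
\item The variable $\zeta_j$ is independent of $\xi_j$, and $\E\zeta_j^2\le\theta nd\sigma_j^2/m^2=(n/|P|)\,b^2L^2\sigma_j^2$. The expected number of $j\in P$ with $\xi_j=1$ and $|\zeta_j|>\eta L^2$ is therefore at most
\[
\theta\,\frac n{|P|}\,\frac{b^2n\tau}{\eta^2L^2}=m\left(\frac n{|P|}\right)^2\frac{b^2\tau}{\eta^2L^2}=o(m).
\]
With probability $1-o(1)$, there are at most $\eta m$ such indices.
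\end{itemize}
Fix a realization with all three properties. It does not depend on $W$. At least $(1-2\eta)m$ indices $j\in P$ have $\xi_j=1$ and $|\zeta_j|\le\eta L^2$, and each of them satisfies
\[
x_j^\top u=x_j^\top\bar x+(1-\theta)\frac dm+\zeta_j\ge\big(a(a-\eta)+(1-\theta)b^2-\eta\big)L^2\ge(1-3\eta)R'L^2 .
\]
Let $v=\sqrt{1/R-\eta}\;u/\norm u$. Then $\gamma_1^2+\norm v^2=1-\eta$ and $\norm v\ge(1-3\eta)/\sqrt R$. For the same indices,
\[
x_j^\top v\ge\frac{(1-3\eta)^2(1+13\eta)}{1+\eta}L\ge(1-7\eta)(1+13\eta)L\ge(1+5\eta)L .
\]
Thus $|J(v)|\ge(1-2\eta)m$.

We now apply Lemma \ref{lem:capture} with this $v$ and $\gamma=\gamma_1$. Part (a) gives $\norm y^2\ge(2+2\gamma_1-3\eta)d$. Since $\norm{\varphi_j}\le\eta\sqrt d$ and $m\to\infty$, part (c) gives $D_i^2\ge(1-\cO(\eta))\,2(1+\gamma_1)\,dm$ for all $i$. By \eqref{eq:dena},
\[
\cS^i(X)^2\ge(1-\cO(\eta))\,\frac{2(1+\gamma_1)}{(a+11\eta)^2b^2}\cdot\frac{d^2}{nL^4}.
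\]
Finally, put $a'=\min\{a,a_0\}$, so that $|a-a'|\le7\eta$. By \eqref{eq:saddle},
\[
(a+11\eta)^2b^2={a'}^2(R-{a'}^2)+\cO(\eta)\le(1+\cO(\eta))\,\frac{2(1+\gamma_1)}{\kappa^2}.
\]
As $n\le N$, we obtain $\cS^i(X)^2\ge(1-\cO(\eta))\psi^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Every context is either clustered or diffuse, and this does not depend on $W$. Lemmas \ref{lem:clustered} and \ref{lem:diffuse} give \eqref{eq:lower} w.h.p., with $1-\cO(\eta)$ in place of $1-\varepsilon$. The constants in $\cO(\eta)$ are absolute, so it suffices to take $\eta$ equal to a small multiple of $\varepsilon$.
\end{proof}

\section{Proofs for the upper bound}\label{app:upper}

Until the final proof of this section, we assume that $\psi<1$. For large $d$, this forces $n\ge d^{3/2}$, so $N=n$ and $L=\log n$. We set
\[
a=a_1-6\eta,\qquad m_0=\frac{49\,d}{\eta^2L^2},
\]
and we write $\bar x_J=\frac1{|J|}\sum_{j\in J}x_j$ for nonempty $J\subseteq[n]$. The argument has three parts.
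\begin{enumerate}
\item Lemma \ref{lem:context} constructs a context in which every average of tokens is short.
\item Lemma \ref{lem:mass} bounds the attention that a perturbed token can receive in this context, uniformly over $i$ and $\Delta$.
\item The proof of Theorem \ref{thm:upper} converts this into a bound on the WS.
\end{enumerate}

\begin{lemma}\label{lem:context}
There is a diffuse context with tokens $x_j=aLe_1+z_j$, where $z_j\perp e_1$, such that
\begin{enumerate}
\item[(a)] $\norm{\bar x_J}\le\sqrt{a^2L^2+d/|J|}+\cO(\sqrt L)$ for every nonempty $J\subseteq[n]$;
\item[(b)] for every $w$ with $\norm w\le6$, the set $H(w)=\{j:z_j^\top w\ge\eta L\}$ has at most $m_0$ elements.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi_1,\dots,\xi_n$ be independent and uniform on $\{\pm1\}^{d-1}$, and put $z_j=\beta\,(0,\xi_j)$ with $\beta^2=(d-a^2L^2)/(d-1)\in(0,1]$. Then Assumption \ref{ass:norm} holds. We apply (F4) with $t=C\sqrt{mL}$ to each of the at most $e^{mL}$ sets of size $m$. For a large absolute constant $C$, the total failure probability is at most $\sum_{m\ge1}2e^{(1-c_0C^2)mL}<1$. We can therefore fix a realization with
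\begin{equation}\label{eq:sums}
\Big\|\frac1{|J|}\sum_{j\in J}z_j\Big\|\le\sqrt{d/|J|}+C\sqrt L\qquad\text{for every nonempty }J\subseteq[n].
\end{equation}
This gives (a), as $z_j\perp e_1$. If $H(w)$ is nonempty, then \eqref{eq:sums} gives $\eta L/6\le\sqrt{d/|H(w)|}+C\sqrt L$. Hence $\sqrt{d/|H(w)|}\ge\eta L/7$, which is (b).

Finally, if $u$ is a unit vector and $x_j^\top u\ge2L$, then $j\in H(u)$. Thus $M\le m_0\le d$ and $p\le n^{-1/3}$, so the context is diffuse.
\end{proof}

\begin{lemma}\label{lem:mass}
Let $X$ be the context of Lemma \ref{lem:context}. W.h.p., for all $i\in[n]$ and all $\norm\Delta\le\sqrt d$,
\[
\sum_{j\ne i}\pi_j^2\le\left(\frac{1-\gamma^2}{1-a_1^2(1-\gamma^2)}+\cO(\eta)\right)\frac d{L^2},\qquad\text{where }\gamma=\frac{x_i^\top\Delta}d\in[-1,1].
\]
\end{lemma}
\begin{proof}
Let $\mathcal U$ consist of $e_1$ and of the vectors $\bar x_J/\norm{\bar x_J}$ with $1\le|J|\le m_0$. These are well defined, since $e_1^\top\bar x_J=aL>0$. We have $\log(n|\mathcal U|)\le L+m_0\log(n+1)=o(d)$. By (F1), (F2), the Gaussian tail bound and a union bound, w.h.p.\ $\cE$ holds, $\opnorm W\le3$, and
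\begin{equation}\label{eq:net}
\|W^\top u\|\le1+\eta,\qquad|u^\top Wx_i|\le\eta\sqrt d\qquad\text{for all }u\in\mathcal U,\ i\in[n].
\end{equation}
The rest of the argument is deterministic on this event.

Fix $i$ and $\Delta$, and put $r=\sqrt{1-\gamma^2}$. Then $y=(1+\gamma)x_i+\Delta^\perp$, where $\Delta^\perp\perp x_i$ and $\|\Delta^\perp\|\le r\sqrt d$. Let $w=Wy/\sqrt d$, so that $\ell_j=x_j^\top w$ and $\norm w\le6$. By \eqref{eq:net},
\begin{equation}\label{eq:uw}
u^\top w\le(1+\gamma)\eta+(1+\eta)r\le r+3\eta\qquad\text{for all }u\in\mathcal U .
\end{equation}
On $\cE$, we also have $\pi_j\le e^{\ell_j}/Z_j\le2e^{\ell_j-(1-\eta)L}$. We split the indices $j\ne i$ into three groups.

\emph{Indices outside $H(w)$.} By \eqref{eq:uw} with $u=e_1$, these satisfy
\[
\ell_j\le a(1+3\eta)L+\eta L\le(a+4\eta)L\le(a_0-2\eta)L.
\]
Hence $\pi_j\le2n^{-\eta}\sqrt{d/n}$, and their total contribution is at most $4dn^{-2\eta}=o(d/L^2)$.

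\emph{Indices in $H(w)$ with $\ell_j<(1-2\eta)L$.} These satisfy $\pi_j\le2n^{-\eta}$. By Lemma \ref{lem:context}(b), their total contribution is at most $4m_0n^{-2\eta}=o(d/L^2)$.

\emph{Indices in $H(w)$ with $\ell_j\ge(1-2\eta)L$.} Call this set $J$. Its contribution is at most $|J|$, and $|J|\le m_0$. If $J$ is nonempty, then \eqref{eq:uw} and Lemma \ref{lem:context}(a) give
\[
(1-2\eta)L\le\bar x_J^\top w\le(r+3\eta)\norm{\bar x_J}\le(r+3\eta)\sqrt{a^2L^2+d/|J|}+\eta L .
\]
Let $r'=(r+3\eta)/(1-3\eta)=r+\cO(\eta)$, and note that $ar'\le0.73$. Rearranging, we obtain
\[
|J|\le\frac{{r'}^2}{1-a^2{r'}^2}\cdot\frac d{L^2}\le\left(\frac{r^2}{1-a_1^2r^2}+\cO(\eta)\right)\frac d{L^2}.
\]
Adding the three contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Suppose first that $\psi\ge1$, and let all tokens equal the same vector $x$. Every row of $\varphi(X)$ is $x$, and every row of $\varphi(X^i(\Delta))$ is $x+t\Delta$ for some $t\in[0,1]$. Hence $\cS(X)\le1$ for every $W$.

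Suppose now that $\psi<1$. Let $X$ be the context of Lemma \ref{lem:context}, and work on $\cE$ and on the event of Lemma \ref{lem:mass}. Every $\varphi_j$ has first coordinate $aL$, so
\begin{equation}\label{eq:denlow}
\norm\varphi_F^2\ge na^2L^2 .
\end{equation}
Fix $i$ and $\Delta$, and let $\gamma=x_i^\top\Delta/d$. Then $\norm y^2\le2(1+\gamma)d$, and $\norm{\varphi_j}\le\eta\sqrt d$ by Lemma \ref{lem:geometry}(b). Row $i$ of the output moves by at most $3\sqrt d$, and $\sum_js_{ji}^2\le n^{4\eta-1}\le1$ by \eqref{eq:smax}. Thus \eqref{eq:rows} gives
\[
\norm{\varphi(X^i(\Delta))-\varphi}_F\le\left(\sqrt{2(1+\gamma)}+\eta\right)\sqrt d\,\Big(\sum_{j\ne i}\pi_j^2\Big)^{1/2}+5\sqrt d .
\]
By \eqref{eq:L}, $\sqrt d=o(d/L)$. Lemma \ref{lem:mass} and $1+\gamma\le1+|\gamma|$ therefore yield
\[
\norm{\varphi(X^i(\Delta))-\varphi}_F^2\le\big(a_1^2f(a_1,|\gamma|)+\cO(\eta)\big)\frac{d^2}{L^2}\le\big(a_1^2\kappa^2+\cO(\eta)\big)\frac{d^2}{L^2}.
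\]
This bound is uniform in $i$ and $\Delta$. We divide by \eqref{eq:denlow} and recall that $a=a_1-6\eta$ with $a_1\ge1/2$, which gives $\cS(X)\le(1+\cO(\eta))\psi$. Taking $\eta$ equal to a small multiple of $\varepsilon$ completes the proof.
\end{proof}

\end{document}
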